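\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FP}{\textbf{FindPlan}}

\title{Constant-factor competitive equilibria in polynomial time \\ for submodular valuations and arbitrary distinct budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
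We consider Fisher markets with indivisible items, monotone submodular valuations and any prescribed, pairwise distinct budgets. We give a deterministic polynomial-time algorithm, using value queries, that prices and sells all the items so that every agent stays within her budget and receives at least $1/1000$ of the value of the best bundle she can afford. Neither the supply nor the budgets are relaxed. Such an approximate equilibrium also exists for XOS valuations. For submodular agents with equal entitlements, if the algorithm may perturb the budgets by an arbitrarily small amount, it can achieve a constant fraction of the optimal Nash Social Welfare at the same time.
\end{abstract}

\section{Introduction}

This paper is about the following equilibrium problem.

\paragraph{Approximate Competitive Equilibrium.}
A Fisher market has a set $\cG$ of $m$ indivisible items and a set $\cA$ of $n$ agents. Agent $i$ has a valuation $v_i:2^\cG\to\RR_+$ and a budget $b_i>0$ of a currency that is useless outside the market. An \emph{$\alpha$-equilibrium} is a partition $(S_i)_{i\in\cA}$ of all the items, together with prices $p\in\RR_+^\cG$, such that for every agent $i$,
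$$ p(S_i)\le b_i \qquad\text{and}\qquad v_i(S_i)\ \ge\ \frac1\alpha\,\max\{v_i(Q):\ Q\subseteq\cG,\ p(Q)\le b_i\}. $$
Here $p(Q)=\sum_{j\in Q}p_j$. For $\alpha=1$ this is the usual competitive equilibrium \cite{BNT21}.

\medskip

For divisible items and linear utilities, an equilibrium from equal budgets is the same thing as an allocation maximizing the Nash Social Welfare, the geometric mean of the agents' values \cite{EG59}. This equivalence is a main reason to regard that objective as fair \cite{Var74}. For indivisible items, the optimization side has been very successful. Building on \cite{GHV21}, Li and Vondr\'ak \cite{LV21} gave a constant-factor approximation for Nash Social Welfare with submodular valuations, and the factor has since dropped to $4+\epsilon$ \cite{GHLVV23} and $3.56+\epsilon$ \cite{BFHLZ25}. The algorithm of \cite{LV21} first finds a fractional allocation $y$ with
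$$\frac1n\sum_i \frac{V_i(y_i^*)}{V_i(y_i)}\le e$$
for every competing fractional allocation $y^*$, where $V_i$ is the multilinear extension of $v_i$. With linear utilities and $1$ in place of $e$, this inequality characterizes equilibrium allocations. After rounding, however, their guarantee concerns an average over the agents. It is natural to ask whether the equilibrium itself, which makes a promise to every single agent, survives indivisibility up to a constant factor.

Some assumption on the budgets is needed: if two agents with the same budget want one item, there is no $\alpha$-equilibrium for any $\alpha$. Budish \cite{Bud11} therefore perturbs equal budgets, and he also lets the market clear only approximately. For general preferences, computing his equilibrium is PPAD-complete \cite{OPR16}. Nguyen and Vohra \cite{NV24} likewise allow excess demand. Barman and Krishnamurthy \cite{BK19} clear the market for additive valuations, but they change each budget by up to the price of an item. Babaioff, Nisan and Talgam-Cohen \cite{BNT21} proposed to keep exact market clearing and to assume only that the budgets are generic. They proved existence in several cases with two additive agents, but exact equilibria can fail to exist even for generic budgets \cite{BNT19,SH20}. The closest result to ours is due to Ghiasi and Seddighin \cite{GS21}, who showed that a $2$-equilibrium exists for generic budgets when the agents have \emph{identical} preferences. We are not aware of a published constant bound for non-identical valuations, even for additive ones and regardless of running time.

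What has been established for general valuations are consequences of an equilibrium. The main one is the AnyPrice share \cite{BEF21}, the value that an agent can afford at the prices that are worst for her. A constant fraction of it can be guaranteed for submodular \cite{BF23} and for XOS valuations \cite{FG25}. There, each agent is measured against her own worst-case prices. An equilibrium needs one price vector for everybody, at which the allocated bundles can actually be bought.

\paragraph{Our results and techniques.}

\begin{theorem}[Main Result]\label{thm:main}
Every Fisher market with indivisible items, monotone submodular valuations and pairwise distinct budgets has a $1000$-equilibrium. It can be found in deterministic polynomial time using value queries.
\end{theorem}

The budgets are part of the input. They may be arbitrarily close to each other or arbitrarily far apart, and neither the factor nor our bound on the number of queries depends on them. Thus for submodular valuations, an exact tie between two budgets is the only obstacle to a constant-factor equilibrium. We chose the constants to keep the calculations simple. The proof extends to larger classes.

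\begin{corollary}\label{cor:xos}
Suppose that the budgets are pairwise distinct. For XOS valuations a $1000$-equilibrium exists, and it can be found in polynomial time using demand and XOS queries. For monotone subadditive valuations an $O(\log m)$-equilibrium exists.
\end{corollary}

No finite factor is possible for general monotone valuations. There is a market with two agents, five items and strict monotone preferences that has no exact equilibrium for a positive-measure set of budgets \cite{BNT19} (see also \cite{SH20}). If we represent these preferences by values that grow by a factor larger than $\alpha$ from each bundle to the next, then every $\alpha$-equilibrium would be exact.

When the agents have equal entitlements and we may break the ties ourselves, both sides of the Eisenberg--Gale equivalence can be approximated by one allocation.

\begin{theorem}\label{thm:nsw}
Let $0<\epsilon\le 1/4$. Given monotone submodular valuations whose optimal Nash Social Welfare $\OPT$ is positive, one can find, in polynomial time and using value queries, distinct budgets in $[1,1+\epsilon]$ and a $26$-equilibrium for these budgets whose Nash Social Welfare is at least $\OPT/32$.
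\end{theorem}

The factor $32$ is worse than those of \cite{GHLVV23,BFHLZ25}; what the theorem adds is the prices. It is much easier than Theorem~\ref{thm:main}, because the order of the budgets can be fitted to the allocation afterwards. For prescribed budgets, Nash Social Welfare is the wrong guide. Let two additive agents value two items at $(M,1)$ and $(M^3,1)$, and let the first agent be slightly richer. For $\alpha<M$ she gets the first item in every $\alpha$-equilibrium, which loses a factor of at least $M$ in Nash Social Welfare.

From \cite{GHV21,LV21} we take the idea of treating one valuable item and many small items by different methods. In those algorithms an agent receives both a matched item and a bundle. In a market she may be unable to pay for both, since keeping one item from a slightly poorer rival can take all her money. So she must switch between the two, and each switch leaves behind items that have a positive price and no buyer. Lowering these prices provokes further switches. Our main new components are: (i) plans that an agent abandons only after prices have risen by more than her whole budget, (ii) a descending phase that lowers prices only above a threshold, read off from a failed attempt to sell the leftovers, and (iii) a potential function showing that prices cannot go up and down for long. Ascending auctions for indivisible items go back to \cite{KC82}, additive supporting prices appear in \cite{DNS10}, and the rule that a new bid must be a multiple of the old one is familiar from streaming algorithms \cite{CK15}.

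\section{Preliminaries}

\paragraph{Valuations.}
All valuations are monotone and satisfy $v(\emptyset)=0$. We write $v(j)=v(\{j\})$ and $v(j\mid T)=v(T\cup\{j\})-v(T)$.
\begin{itemize}
\item $v$ is \emph{submodular} if $v(j\mid S)\ge v(j\mid T)$ whenever $S\subseteq T$.
\item $v$ is \emph{XOS} if it is a maximum of nonnegative additive functions.
\item $v$ is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.
\end{itemize}
Each class contains the previous one. A value query returns $v(S)$. A demand query returns a set maximizing $v(S)-t(S)$ for given prices $t$. An XOS query for $S$ returns a nonnegative additive function $a\le v$ with $a(S)=v(S)$. In statements about running time, values and budgets are rational and their encoding length counts toward the input size. For a vector $z$ and a set $I$ of indices, $z(I)=\sum_{i\in I}z_i$. We write $y^+=\max\{y,0\}$.

The next lemma is standard and follows by summing marginal values.

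\begin{lemma}\label{lem:marg}
Let $v$ be monotone submodular, let $T=\{j_1,\dots,j_r\}$, and let $a_{j_s}=v(j_s\mid\{j_1,\dots,j_{s-1}\})$. Then $a(T)=v(T)$, $0\le a_j\le v(j)$, and $v(S)\ge a(S)$ for all $S\subseteq T$. Moreover, $v(Q)\le v(T)+\sum_{j\in Q\setminus T}v(j\mid T)$ for all $Q\subseteq\cG$.
\end{lemma}

\paragraph{Fairness of Approximate Equilibria.}
In an $\alpha$-equilibrium no agent envies a poorer one by more than a factor $\alpha$, since she can afford the poorer agent's bundle. The following core property is just as direct.

\begin{lemma}\label{lem:core}
Let $(S,p)$ be an $\alpha$-equilibrium and let $b(\cA)=1$. Suppose that a nonempty coalition $C\subseteq\cA$ draws random disjoint bundles $(R_i)_{i\in C}$, using each item with probability at most $b(C)$. Then for some $i\in C$, we have $v_i(R_i)\le\alpha\, v_i(S_i)$ with positive probability.
\end{lemma}

\begin{proof}
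All items are sold, so $p(\cG)\le1$ and $\sum_{i\in C}\E[p(R_i)]\le b(C)$. Hence for some $i\in C$, we have $p(R_i)\le b_i$ with positive probability.
\end{proof}

For $C=\cA$ this gives approximate weak Pareto optimality. For $C=\{i\}$ it says, by the dual definition in \cite{BEF21}, that agent $i$ gets $1/\alpha$ of her AnyPrice share.

\section{Our algorithm and analysis}

\begin{algorithm}[htbp]
\caption{\bf Approximate equilibrium algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Equilibrium}{$\cA,\cG,v_1,\dots,v_n,b_1,\dots,b_n$}
\State Set all prices to $0$; all items are unsold and all agents are waiting
\Loop
\State Run {\bf Ascend}
\State Run {\bf SellLeftovers}; if it succeeds, return its allocation and prices
\State Let $x$ be the price of the item that could not be sold, and run {\bf Descend}$(x/6)$
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} repeats three phases. We outline them first.

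\paragraph{Phase I: Ascending Prices.}
An agent either spends her whole budget on one item, or makes a \emph{plan}: a pool of cheap items that is worth much more than she needs. She defends a small part of the pool against other buyers, using at most a quarter of her budget, and she gives up only when almost all of the pool has become expensive. When the phase ends, every agent has a constant fraction of the best bundle she can afford. But abandoned items may be unsold at positive prices.

\paragraph{Phase II: Selling the Leftovers.}
We try to charge the unsold items to the unspent money of the agents. The definition of an equilibrium, exact or approximate, allows an agent to pay for items that she does not value, and we use this freedom here. If the attempt fails, it reveals a price $x$ such that the unsold items costing $x$ or more outweigh the spare money of the agents who could pay for them.

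\paragraph{Phase III: Descending Prices.}
We lower the prices of unsold items, but never below $\sigma=x/6$, and let the agents move to better options. The floor ensures that only agents much richer than $x$ need new plans.

\medskip

The analysis rests on a bounded potential function that never increases in Phase~I and drops substantially in Phase~III.

\subsection{States and plans}

Let $\phi_i=b_i/400$.

\begin{definition}
A \emph{plan of level $w>0$} for agent $i$ is a set $T_i\subseteq\cG$ with \emph{bids} $(f_{ij})_{j\in T_i}$ such that
\begin{equation}\label{eq:plan}
\frac{\phi_i}{m}\le f_{ij}\le\phi_i,\qquad 51\phi_i\le f_i(T_i)\le52\phi_i,\qquad v_i(S)\ge \frac{f_i(S)}{\phi_i}\,w\quad\text{for all }S\subseteq T_i.
\end{equation}
We also allow the \emph{empty plan} $T_i=\emptyset$, which has level $0$.
\end{definition}

The algorithm maintains prices $p$ and disjoint sets $S_i$ of held items. An item that nobody holds is \emph{unsold}. Each agent is of one of three kinds.
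\begin{itemize}
\item A \emph{waiting} agent holds nothing.
\item A \emph{single buyer} $i$ holds one item $j$, whose price is $p_j=b_i$. Her level is $u_i=v_i(j)$.
\item A \emph{planner} $i$ has a plan and holds a subset $S_i\subseteq T_i$. Her level $u_i$ is the level of the plan.
\end{itemize}
Let $\cP$ be the current set of planners. The \emph{quoted price} of an item is
$$ q_j=\max\big(\{p_j\}\cup\{f_{ij}: i\in\cP,\ j\in T_i\}\big), $$
and item $j$ is \emph{cheap} for agent $i$ if $q_j<b_i/60$. We call a state \emph{stable} if every agent $i$ who is not waiting satisfies the following two conditions.
\begin{enumerate}
\item[(A)] $v_i(j)\le u_i$ for every item $j$ with $p_j\le b_i$.
\item[(B)] $v_i(Q)\le938\,u_i$ for every set $Q$ of cheap items with $q(Q)\le b_i$.
\end{enumerate}
Both conditions are preserved when $p$, $q$ or $u_i$ increase. Also, (A) implies (B) when $u_i=0$.

All nonempty plans come from the next lemma. Outside of its proof, this section uses only monotonicity and subadditivity.

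\begin{lemma}\label{lem:plan}
Let $u>0$, and suppose that $v_i(j)\le u$ for every item that is cheap for $i$. There is a polynomial-time procedure $\FP(i,u)$ with two possible outcomes.
\begin{itemize}
\item It succeeds and returns a plan of level $1.1u$, consisting of cheap items, with $f_{ij}\ge2q_j$ for all $j\in T_i$. In this case some cheap item $j$ satisfies $v_i(j)\le u\le m\,v_i(j)$.
\item It fails. In this case (B) holds with $u$ in place of $u_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w=1.1u$ and $t_j=\frac{w}{\phi_i}\max\{2q_j,\phi_i/m\}$. Start with $T=\emptyset$. While $v_i(T)<51w$ and some cheap $j\notin T$ has $v_i(j\mid T)\ge t_j$, set $f_{ij}=\frac{\phi_i}{w}v_i(j\mid T)$ and add $j$ to $T$.

If the loop ends with $v_i(T)\ge51w$, we succeed. Every marginal value was at most $u\le w$, so $v_i(T)\le 52w$, and \eqref{eq:plan} follows from Lemma~\ref{lem:marg}. Every $j\in T$ has $f_{ij}\ge 2q_j$ and $v_i(j)\ge t_j\ge u/m$.

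Otherwise we fail. For a set $Q$ of cheap items with $q(Q)\le b_i$, Lemma~\ref{lem:marg} gives
$$ v_i(Q)\le v_i(T)+t(Q)\le51w+\frac{w}{\phi_i}(2b_i+\phi_i)=852w\le938u. $$
\end{proof}

A new bid on an item is at least twice its price and twice every current bid on it. Hence at all times,
\begin{equation}\label{eq:geom}
\text{any two current bids on the same item differ by a factor of at least $2$.}
\end{equation}

\subsection{Phase I: Ascending Prices}

When an agent \emph{buys} an item at some price, the item gets that price and is taken from its holder, if any. A single buyer who loses her item becomes waiting. When an agent \emph{releases} her items, they become unsold and keep their prices.

\paragraph{Ascend.}
As long as one of these rules applies, use the first one that does.
\begin{enumerate}
\item \emph{Claim.} If a planner $i$ has an item $j\in T_i$ with $p_j<f_{ij}$, she buys $j$ at price $f_{ij}$.

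\item \emph{Defend.} Suppose that a planner $i$ with a nonempty plan has $f_i(S_i)<\phi_i$. If some $j\in T_i\setminus S_i$ has $p_j<25f_{ij}$, she buys it at price $25f_{ij}$. Otherwise she \emph{resigns}: she releases her items, deletes her plan and becomes waiting.

\item \emph{Choose.} Take a waiting agent $i$. Let $u$ be the largest value $v_i(j)$ of an item with $p_j\le b_i$, or $u=0$ if there is no such item. If $u=0$, she adopts the empty plan. Otherwise call $\FP(i,1.1^ru)$ for $r=0,1,\dots$ until a call fails. If the first call fails, she buys an item attaining $u$ at price $b_i$ and becomes a single buyer. If not, she adopts the last plan returned.
\end{enumerate}

In Phases I and III the price of an item never changes while the same agent holds it, and planners acquire items only through Claim and Defend. This limits their spending.

\begin{lemma}\label{lem:spend}
In Phases I and III every planner satisfies $p(S_i)\le b_i/4$. A planner who resigns has $p(S_i)\le b_i/16$.
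\end{lemma}

\begin{proof}
Let $H\subseteq S_i$ be the items that she holds at price $25f_{ij}$. Right after each such purchase, $f_i(H)\le f_i(S_i)<2\phi_i$, and between these purchases $H$ can only shrink. Therefore
$$p(S_i)=f_i(S_i)+24f_i(H)\le(52+48)\phi_i=b_i/4.$$
When she resigns, $p(S_i)\le25f_i(S_i)<25\phi_i=b_i/16$.
\end{proof}

\begin{lemma}\label{lem:ascend}
Started from a stable state, {\bf Ascend} stops after $\mathrm{poly}(n,m)$ steps in a stable state. At that point no agent is waiting, $p=q$, and $v_i(S_i)\ge u_i$ for all $i$.
\end{lemma}

\begin{proof}
The prices $p$ never decrease. Neither do the quoted prices, because a plan is deleted only when Claim does not apply, that is, when $p=q$. So (A) and (B) are preserved. An agent who leaves the waiting state satisfies (A) because $u_i\ge u$. She satisfies (B) because either $u_i=0$ or $\FP(i,u_i)$ has just failed. When no rule applies, nobody is waiting, $p=q$, and every planner with a nonempty plan has $f_i(S_i)\ge\phi_i$. By \eqref{eq:plan}, $v_i(S_i)\ge u_i$.

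It remains to count the steps. Since $q_j$ never decreases, the successive bids of agent $i$ on item $j$ at least double. They lie in $[\phi_i/m,\phi_i]$, so at most $nm(1+\log_2m)$ nonempty plans are adopted during the phase. Every plan causes at most one resignation and at most $2m$ purchases, as each purchase strictly raises some $p_j$ to $f_{ij}$ or $25f_{ij}$. An empty plan is kept until the end of the phase. If a single buyer $i$ loses item $j$, then $p_j$ rises strictly above $b_i$; here we use that the budgets are distinct. So she buys each item at most once as a single buyer. Finally, by Lemma~\ref{lem:plan}, a call in Choose can succeed only if $1.1^r\le m$.
\end{proof}

\subsection{Phase II: Selling the Leftovers}

We want at least one agent to have a substantial amount of spare money. List the budgets in decreasing order, followed by $0$. Let $g$ be the largest difference between consecutive entries, and let $b_k$ be the larger of these two entries. Then $b_k\ge g\ge b_{\max}/n$, where $b_{\max}$ is the largest budget. If $k$ is a single buyer, we can discount her item by $g/2$ without making it affordable to any poorer agent.

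\paragraph{SellLeftovers.}
\begin{enumerate}
\item Give every planner the allowance $c_i=\frac34b_i$. If $k$ is a single buyer, let $c_k=g/2$. All other allowances are $0$.
\item Go through the unsold items in order of nonincreasing price. Assign each one to an agent whose remaining allowance is at least its price, and deduct the price from that allowance.
\item If some item cannot be assigned, undo all assignments of step 2 and report its price $x>0$.
\item Otherwise the procedure succeeds. If $k$ is a single buyer, lower the price of the item she held before step 2 by $g/2$. Return the allocation and the prices.
\end{enumerate}

\begin{lemma}\label{lem:sell}
Run {\bf SellLeftovers} on a state as in the conclusion of Lemma~\ref{lem:ascend}. If it succeeds, it returns a $1000$-equilibrium. If it reports $x$, then the total price $Y$ of the unsold items with $p_j\ge x$ satisfies
\begin{equation}\label{eq:fail}
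\sum_{i\in\cP}\Big(b_i-\frac43x\Big)^+\le\frac43Y\qquad\text{and}\qquad Y\ge\frac{b_{\max}}{2n}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that it succeeds, with final prices $p^*$. All items are allocated, and by Lemma~\ref{lem:spend} no budget is exceeded. Let $p^*(Q)\le b_i$. By the choice of $k$, every $j\in Q$ has $p_j\le b_i$, so $v_i(j)\le u_i$ by (A). Remove from $Q$ the discounted item, if it is present, and then the at most $60$ items of price at least $b_i/60$. Since $p=q$, condition (B) applies to the rest. Thus
$$v_i(Q)\le(1+60+938)\,u_i\le1000\,v_i(S_i).$$

Suppose that it reports $x$, and let $\ell_i$ be the total price assigned to $i$ at that moment. Then $\ell_i\ge(c_i-x)^+$ for all $i$. Every assigned item has price at least $x$, so $Y\ge x+\sum_i\ell_i$. Summing over the planners gives the first inequality. Agent $k$ alone gives $Y\ge c_k\ge g/2$, whether or not she is a planner.
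\end{proof}

\subsection{Phase III: Descending Prices}

\paragraph{Descend$(\sigma)$.}
As long as one of these rules applies, use the first one that does.
\begin{enumerate}
\item \emph{Offer.} Take an unsold item $j$ with $p_j>\sigma$, and consider the agents with $b_i\ge\sigma$ and $v_i(j)>u_i$. If there are none, set $p_j=\sigma$. Otherwise let $i$ be the richest of them. She releases her items, deletes her plan if she has one, and becomes a single buyer holding $j$ at price $b_i$.

\item \emph{Upgrade.} Take an agent $i$ with $b_i>60\sigma$ and $u_i>0$ for whom $\FP(i,u_i)$ succeeds. She releases her items, deletes her plan if she has one, and adopts the new plan.
\end{enumerate}

An agent who upgrades buys nothing yet. If she still has the plan when the phase ends, she claims its items in the next Phase~I. A plan that is adopted and deleted within this phase therefore never raises a price. This is why we will have to account only for the plans that survive.

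\begin{lemma}\label{lem:descend}
Start {\bf Descend}$(\sigma)$ from a stable state with $p=q$ and no waiting agents. Then no price increases, no agent becomes waiting, and the procedure stops after $\mathrm{poly}(n,m)$ steps. The final state is stable, and all unsold items have price at most $\sigma$.
\end{lemma}

\begin{proof}
Levels only increase, and no item is taken from its holder. We claim that (A) holds throughout, which also justifies the calls to $\FP$. In an Offer, (A) implies that the chosen agent has $b_i<p_j$, so the price falls in either case. By the choice of the new price, every agent who can afford $j$ afterwards values it at most at her level. So (A) is preserved.

Consider (B) at the end. For an agent with $b_i>60\sigma$, it holds because either $u_i=0$ or $\FP(i,u_i)$ fails. Let $b_i\le60\sigma$, and let $j$ be cheap for $i$ at the end. Then $p_j\le q_j<\sigma$. Every new price is at least $\sigma$, so $p_j$ has not changed during the phase. Since $p=q$ initially, the final $q_j$ is at least the initial one. Hence every set covered by (B) at the end was covered by it at the start.

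An agent accepts at most $m$ offers, since accepting $j$ strictly raises her level to $v_i(j)$. Each Upgrade multiplies her level by $1.1$, and by Lemma~\ref{lem:plan} it occurs only when the level lies in one of the $m$ intervals $[v_i(j),m\,v_i(j)]$. So she upgrades at most $m(1+\log_{1.1}m)$ times. Each item is offered without a taker at most once.
\end{proof}

\subsection{The potential function}

To each current bid we attach the interval $I_{ij}=\big(\frac{25}{2}f_{ij},\,25f_{ij}\big]$. By \eqref{eq:geom}, the intervals belonging to one item are pairwise disjoint. Define
$$ U=\sum_{j\text{ unsold}}p_j,\qquad W=\sum_{j\in\cG}\operatorname{length}\Big([0,p_j]\setminus\bigcup_{i\in\cP:\,j\in T_i}I_{ij}\Big),\qquad \Phi=U-\frac14\,b(\cP)-\frac15\,W. $$
The quantity $W$ is the total price of all items, except that a price rise inside $I_{ij}$ is set aside to pay for a later resignation of agent $i$. Disjointness ensures that no price rise is promised to two agents. We use three properties of $W$.
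\begin{itemize}
\item It is nondecreasing and $1$-Lipschitz in each price.
\item It does not decrease when a plan is deleted.
\item It does not change when a plan is adopted, because the new intervals lie above the current prices.
\end{itemize}

\begin{lemma}\label{lem:potup}
No step of {\bf Ascend} increases $\Phi$.
\end{lemma}

\begin{proof}
A purchase does not increase $U$, does not decrease $W$ and does not change $\cP$. Adopting a plan only increases $b(\cP)$.

Suppose that agent $i$ resigns. Then $b(\cP)$ drops by $b_i$, and by Lemma~\ref{lem:spend}, $U$ grows by at most $b_i/16$. For every $j\in T_i\setminus S_i$ we have $p_j\ge25f_{ij}$, so $I_{ij}\subseteq[0,p_j]$. This interval meets no other interval of item $j$. Deleting the plan therefore increases $W$ by at least
$$\frac{25}{2}\,f_i(T_i\setminus S_i)\ge\frac{25}{2}\cdot50\,\phi_i=\frac{25}{16}\,b_i.$$
Altogether, $\Phi$ changes by at most $\big(\frac1{16}+\frac14-\frac5{16}\big)b_i=0$.
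\end{proof}

Individual steps of {\bf Descend} can increase $\Phi$, so we compare only its first and last states.

\begin{lemma}\label{lem:potdown}
Let $x$ and $Y$ be as in Lemma~\ref{lem:sell}, and let $\sigma=x/6$. Then {\bf Descend}$(\sigma)$ decreases $\Phi$ by at least $Y/60$.
\end{lemma}

\begin{proof}
Let $X$ be the set of initial planners who delete their initial plan during the phase. Let $F$ be the set of agents who end the phase with a plan adopted during it. These two sets may intersect. The final set of planners is obtained from the initial one by removing $X$ and then adding $F$. The agents in $F$ hold nothing at the end and have budgets above $60\sigma$. The initial planners outside $X$ keep their items, at unchanged prices.

For $t\ge0$, let $\psi_t(y)=(y-t)^+$. Every agent is a planner or a single buyer, and a single buyer pays exactly her budget. So at both ends of the phase,
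$$ \sum_{j\in\cG}\psi_t(p_j)=\sum_{j\text{ unsold}}\psi_t(p_j)+\sum_{i\notin\cP}\psi_t(b_i)+\sum_{i\in\cP}\sum_{j\in S_i}\psi_t(p_j). $$
Let $D_t$ be the decrease of the left-hand side over the phase, and let $D=D_0$ be the total price drop. No price increases, so $D_t\le D$. Let $U_t$ and $U_t'$ be the initial and final values of the first sum on the right. Let $h_t\ge0$ be the initial contribution of $X$ to the last sum. Subtracting the final identity from the initial one, we get
\begin{equation}\label{eq:balance}
D_t=U_t-U_t'+\sum_{i\in F}\psi_t(b_i)-\sum_{i\in X}\psi_t(b_i)+h_t.
\end{equation}
We use this for three values of $t$.

For $t=0$, Lemma~\ref{lem:spend} gives $h_0\le b(X)/4$, so $U$ changes by at most $-D+b(F)-\frac34b(X)$. Moreover, $b(\cP)$ changes by $b(F)-b(X)$, and $W$ decreases by at most $D$. Hence the change in the potential satisfies
\begin{equation}\label{eq:delta}
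\Delta\Phi\le-\frac45D+\frac34\,b(F)-\frac12\,b(X).
\end{equation}

For $t=\sigma$, we have $U'_t=0$ by Lemma~\ref{lem:descend}. Also $U_t\ge\frac56Y$, since the items counted in $Y$ cost at least $6\sigma$. So \eqref{eq:balance} gives
\begin{equation}\label{eq:low}
D\ge\frac56Y+\frac{59}{60}\,b(F)-b(X).
\end{equation}

For $t=8\sigma=\frac43x$, again $U'_t=0$, and \eqref{eq:fail} shows that $\sum_{i\in X}\psi_t(b_i)\le\frac43Y$. So \eqref{eq:balance} gives
\begin{equation}\label{eq:high}
D\ge\frac{52}{60}\,b(F)-\frac43Y.
\end{equation}

Adding $\frac12$ times \eqref{eq:low} to $\frac3{10}$ times \eqref{eq:high}, we obtain
$$ \frac45D\ge\frac1{60}Y+\frac{451}{600}\,b(F)-\frac12\,b(X). $$
Since $\frac{451}{600}>\frac34$, substituting this in \eqref{eq:delta} gives $\Delta\Phi\le-Y/60$.
\end{proof}

\subsection{Conclusion of the analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The initial state is stable, because all agents are waiting. By Lemmas~\ref{lem:ascend} and~\ref{lem:descend}, every phase starts from a state that meets its assumptions and takes $\mathrm{poly}(n,m)$ steps. By Lemma~\ref{lem:sell}, any output is a $1000$-equilibrium.

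Initially $\Phi=0$. No price ever exceeds $b_{\max}$, so always $\Phi\ge-(n+m)\,b_{\max}/4$. By Lemmas~\ref{lem:potup} and~\ref{lem:potdown} and by \eqref{eq:fail}, every round that does not return decreases $\Phi$ by at least $b_{\max}/(120n)$. Hence there are at most $30n(n+m)+1$ rounds.

Finally, all numbers have polynomial encoding length. A positive level has the form $1.1^r v_i(j)$ with $r\le\mathrm{poly}(n,m)$. A bid is $\phi_i$ times a marginal value, divided by a level. A positive price is a budget, a bid or $25$ times a bid, divided by $6^s$, where $s$ is at most the number of rounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xos}]
For XOS valuations we only need to prove Lemma~\ref{lem:plan} again. Define $w$ and $t_j$ as before. Let $R$ maximize $v_i(R)-t(R)$ among the sets of cheap items; this is one demand query, with prohibitive prices on the other items. Let $a\le v_i$ be additive with $a(R)=v_i(R)$. For $j\in R$,
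$$t_j\le v_i(R)-v_i(R\setminus\{j\})\le a_j\le v_i(j)\le u.$$
If $v_i(R)\ge51w$, choose a minimal $T\subseteq R$ with $a(T)\ge51w$, and set $f_{ij}=\phi_ia_j/w$. This is a plan with all the required properties. Otherwise every set $Q$ of cheap items with $q(Q)\le b_i$ has $v_i(Q)\le v_i(R)+t(Q)\le852w$, as before.

For every monotone subadditive $v$ there is an XOS function $\hat v$ with $\hat v\le v\le O(\log m)\,\hat v$ \cite{BR11}. A $1000$-equilibrium for the functions $\hat v_i$ is an $O(\log m)$-equilibrium for the functions $v_i$.
\end{proof}

\section{Equal entitlements and Nash Social Welfare}

In this section we prove Theorem~\ref{thm:nsw}. Like \cite{GHLVV23}, we combine matching with local search. We use Sviridenko's theorem \cite{Svi04}: a monotone submodular function can be maximized subject to a knapsack constraint within a factor $\gamma=\frac e{e-1}<1.582$, in polynomial time with value queries.

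\paragraph{Objective and prices.}
Let
$$w_i(S)=\max\Big\{v_i(S),\ 2\max_{j\in S}v_i(j)\Big\},$$
so that $v_i\le w_i\le2v_i$. We maintain disjoint sets $S_i$ with $w_i(S_i)>0$, starting from a matching that maximizes the product of the singleton values. This product is positive because $\OPT>0$.

Whenever the second term attains $w_i(S_i)$, agent $i$ keeps only her best item, which does not change $w_i(S_i)$. We then call her a \emph{single buyer} and give her item the price $1$. The other agents are \emph{collectors}. An item $j$ of a collector $i$ gets the price $a_j/v_i(S_i)$, with $a$ taken from Lemma~\ref{lem:marg} for $T=S_i$. Unallocated items get the price $0$, so $p(\cG)=n$. The items not held by single buyers are called \emph{open}. Each open item costs at most $1/2$.

Suppose that we take away a set $Q$ of open items with $p(Q)\le1/2$. By Lemma~\ref{lem:marg}, each collector $i$ keeps at least a fraction $1-p(Q\cap S_i)$ of $w_i(S_i)$. The product of these fractions is at least $1-p(Q)\ge1/2$.

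\paragraph{Local search.}
For each agent $i$, compute a $\gamma$-approximation $Q_i$ to her most valuable set of open items of price at most $1/2$. An \emph{assignment} gives each agent $i$ one of the following options.
\begin{itemize}
\item The item $j$ of a single buyer, possibly her own, with score $2v_i(j)/w_i(S_i)$. Each such item is used at most once.
\item The set $Q_i$, with score $v_i(Q_i)/(2w_i(S_i))$.
\item If she is a collector, her current bundle, with score $1$.
\end{itemize}
We find an assignment with the largest product of scores by bipartite matching, and we stop if this product is at most $1.01$.

Otherwise, draw an arc $i\to i'$ whenever $i$ is assigned the item of $i'$. The components of this graph are cycles and paths, and the scores on one of them have product at least $1.01^{1/n}$. We carry out the assignment on that component only. At most one agent of the component takes her set $Q_i$, and the factor $2$ in her score covers the loss of the collectors outside the component. So $\prod_iw_i(S_i)$ grows by a factor of at least $1.01^{1/n}$. We then recompute the prices and repeat.

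We always have $w_i(S_i)\le2m\max_{j\in S_i}v_i(j)$, so the product never exceeds $m^n$ times its initial value. The search therefore stops after $O(n^2\log m)$ improvements.

\begin{proof}[Proof of Theorem~\ref{thm:nsw}]
Consider the final state, in which every assignment has product at most $1.01$. Changing the option of one agent alone shows that
\begin{equation}\label{eq:Qi}
v_i(Q_i)\le2.02\,w_i(S_i)\le4.04\,v_i(S_i).
\end{equation}
Any set $Z$ of open items can be split into parts of price at most $1/2$. In a split with the smallest number $r$ of parts, any two parts together cost more than $1/2$. Hence
\begin{equation}\label{eq:split}
v_i(Z)\le r\,\gamma\,v_i(Q_i),\qquad\text{where } r\le1\text{ or }r<4p(Z).
\end{equation}

\emph{Welfare.} Let $(O_i)$ be an optimal allocation. Suppose that $O_i$ consists of $k_i$ items of single buyers and of open items with total price $P_i$, so that $\sum_i(k_i+P_i)\le n$. Let $\nu_i$ be agent $i$'s largest value for one of these $k_i$ items, with $\nu_i=0$ if $k_i=0$. Let $z_i=\max\{2\nu_i,\ v_i(Q_i)/2\}$. The sets $O_i$ are disjoint, so some assignment has the scores $z_i/w_i(S_i)$. Hence $\prod_iz_i\le1.01\prod_i2v_i(S_i)$. By \eqref{eq:split},
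$$ v_i(O_i)\le\Big(\frac{k_i}{2}+2\gamma(1+4P_i)\Big)z_i. $$
These coefficients average at most $10\gamma$. By the AM--GM inequality,
$$\OPT\le10\gamma\cdot2.02\,\Big(\prod_iv_i(S_i)\Big)^{1/n}\le32\,\Big(\prod_iv_i(S_i)\Big)^{1/n}.$$

\emph{Equilibrium.} Say that a single buyer $i$ \emph{envies} a single buyer $i'$ if $v_i(S_{i'})>1.01\,v_i(S_i)$. A cycle of envy would give an assignment with product above $1.01$, so there is none. We can therefore choose distinct budgets in $[1,1+\epsilon]$ such that all single buyers are richer than all collectors, and each single buyer is poorer than those she envies. Raise the price of each single buyer's item to her budget. Every agent can still afford her own bundle.

Let $p(Q)\le b_i$. If all items of $Q$ are open, then $p(Q)\le5/4$, so $r\le4$ in \eqref{eq:split}. By \eqref{eq:Qi}, $v_i(Q)\le16.16\,\gamma\,v_i(S_i)\le26\,v_i(S_i)$. Otherwise $Q$ contains exactly one item of a single buyer, whose budget is at most $b_i$. Then $i$ is a single buyer who does not envy that agent, and the rest of $Q$ costs at most $\epsilon$. So $v_i(Q)\le(1.01+4.04\gamma)\,v_i(S_i)\le26\,v_i(S_i)$.

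The unallocated items cost nothing, and we give them to any agent. This clears the market and preserves both guarantees.
\end{proof}

\section{Conclusion}

For submodular valuations and distinct budgets, a competitive equilibrium with indivisible items exists up to a constant factor in value, and it can be computed efficiently. We do not know the best factor, even for additive valuations. It is presumably far below $1000$.

Two further questions arise from the proof. Phase~II may charge agents for leftover items that they do not want. Theorem~\ref{thm:nsw} avoids this, and it would be interesting to avoid it for prescribed budgets as well. Also, our plans rely on additive lower bounds for the valuations, which is why we obtain only a logarithmic factor in the subadditive case. We leave open whether a constant-factor equilibrium for subadditive valuations and prescribed distinct budgets can be found with polynomially many demand queries.

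\end{document}
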